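# A Short Proof of the Convergence Rates of a Kernel Predictor for Spatial Functional Data

Claude

*Autonomous unpublished manuscript*

**Una demostración breve de las tasas de convergencia de un predictor de núcleo para datos funcionales espaciales**

### Abstract

We give a short proof of the mean square error bound of Ndiaye, Dabo-Niang and Ngom for a two-kernel regression estimator on a mixing random field. The proof uses a covariance sum and an elementary recursion, with no blocks, no coupling and no Bernstein inequality. In the range covered by the original argument, the covariance sum alone suffices and the bandwidth conditions can be dropped. The accompanying uniform almost sure bound is false as printed, and we prove a corrected version.

***Key words*:** Functional data; Kernel regression; Random fields; Strong mixing.

### Resumen

Damos una demostración breve de la cota del error cuadrático medio de Ndiaye, Dabo-Niang y Ngom para un estimador de regresión con dos núcleos en un campo aleatorio mezclante. Se usan una suma de covarianzas y una recursión elemental, sin bloques, acoplamiento ni desigualdad de Bernstein. En el rango cubierto por el argumento original basta la suma de covarianzas y sobran las condiciones sobre los anchos de banda. La cota uniforme casi segura es falsa tal como fue publicada, y demostramos una versión corregida.

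***Palabras clave*:** Campos aleatorios; Datos funcionales; Mezcla fuerte; Regresión por núcleos.

## 1. Introduction

Curves recorded at neighboring locations are common in environmental and fisheries studies, and they are seldom independent. Kernel regression predicts a scalar from such a curve without a parametric model; see Ferraty & Vieu (2006).

Biau & Cadre (2004) studied kernel prediction for stationary random fields. Ternynck (2014) proved mean square consistency for a functional estimator with a second kernel acting on the sites. Dabo-Niang et al. (2021) treated observations that are not identically distributed. Ndiaye, Dabo-Niang & Ngom (2022), hereafter NDN, state a mean square rate (their Theorem 1) and a uniform almost sure rate (their Theorem 2). To control the denominator of the estimator, their mean square proof combines the blocks of Tran (1990), the coupling lemma of Carbon et al. (1997) and Bernstein's inequality.

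In this work, we prove the mean square theorem without these three tools. For the local dependence exponents covered by the argument of NDN, Chebyshev's inequality is enough. For the remaining exponents, we delete a neighborhood of each site, as in Chen (1975), and obtain a recursion for the distribution function of the denominator. This is a mixing version of the size-bias recursion of Arratia & Baxendale (2015, Lemma 2.1).

We keep from NDN the split according to the size of the denominator and the classical separation of near and far covariances. Doukhan & Lang (2009) bound ratio estimators through moments of their numerators and denominators. Bouka (2026) uses Chebyshev's inequality and an independent noise field for spatial nearest-neighbor regression, under a direct assumption on covariances of indicators.

The uniform theorem of NDN is false as printed (Example 2). We prove it under an additional hypothesis, which supplies two properties used tacitly in their proof. In one subcase in dimension one, we also need a slightly stronger bandwidth condition (Remark 4).

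## 2. Regression Model and Predictor

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z^N$, take values in $\mathcal E\times\mathbb R$, where $(\mathcal E,d)$ is a separable semi-metric space with closed balls $B(x,h)$. Put $\mathcal I_n=\{1,\dots,n\}^N$ and $\hat n=n^N$. Given a target site $i_0\in\mathcal I_n$, the observed set $\mathcal O_n$ is $\mathcal I_n$ or $\mathcal I_n\setminus\{i_0\}$. The model is

$$Y_i=r(X_i)+\varepsilon_i,\qquad \mathbb E(\varepsilon_i\mid X_i)=0.\tag{1}$$

The model of NDN also makes the noise independent of the covariate. We name this condition because we can often do without it (see Remark 2):

**(A)** The field $(\varepsilon_i)$ is independent of the field $(X_i)$.

For bandwidths $b_n,\rho_n\to0$, set

$$K_i(x)=K_1\Big(\frac{d(x,X_i)}{b_n}\Big)K_2\Big(\frac{\|i-i_0\|}{n\rho_n}\Big).$$

Let $V=V_n$ be the set of sites of $\mathcal O_n$ where the second factor is positive. As in NDN, $k=|V|$ is of order $\hat n\rho_n^N$. The estimator is

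$$r_n(x)=\frac1{S(x)}\sum_{i\in V}K_i(x)Y_i,\qquad S(x)=\sum_{i\in V}K_i(x),\tag{2}$$

with $r_n(x)=\hat n^{-1}\sum_{i\in\mathcal O_n}Y_i$ when $S(x)=0$. The predictor of $Y_{i_0}$ is $r_n(X_{i_0})$.

Inequalities are understood for large $n$. The positive constants $c,C$ depend neither on $n$ nor on the sites.

## 3. Large Sample Properties and Assumptions

For finite sets of sites $E,E'$, let $\alpha(E,E')$ be the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over $A\in\sigma(Z_i,i\in E)$ and $A'\in\sigma(Z_i,i\in E')$. We assume throughout that

$$\alpha(E,E')\le C\,\psi(|E|,|E'|)\operatorname{dist}(E,E')^{-\theta},\tag{3}$$

where $\theta>0$ and $\psi$ is nondecreasing in each variable and satisfies either

$$\psi(u,v)\le C\min(u,v)\tag{4}$$

or, for some $\kappa\ge1$,

$$\psi(u,v)\le C(u+v+1)^\kappa.\tag{5}$$

Fix $x\in\mathcal E$ and write $\varphi_{i,x}(h)=\mathbb P(X_i\in B(x,h))$.

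**H1:** $c\mathbf 1_{[0,1]}\le K_1\le C\mathbf 1_{[0,1]}$ and $c\mathbf 1_{[0,\rho]}\le K_2\le C\mathbf 1_{[0,\rho]}$ for some $\rho>0$.

**H2:** $|r(y)-r(y')|\le C_3\,d(y,y')$ for all $y,y'\in\mathcal E$.

**H3:** (i) **Local dependence.** For some $\eta\in(0,1]$ and all $i\ne j$ in $V$,
$$\mathbb P\big(X_i,X_j\in B(x,b_n)\big)\le C\big(\varphi_{i,x}(b_n)\varphi_{j,x}(b_n)\big)^{(1+\eta)/2}.$$

(ii) **Small ball probabilities.** For some positive function $\varphi_x$ tending to zero at zero,
$$\max_{i\in V}\varphi_{i,x}(b_n)\le C\varphi_x(b_n),\qquad \sum_{i\in V}\varphi_{i,x}(b_n)\ge ck\varphi_x(b_n).$$

**Remark 1.** NDN print H3(ii) as $\sup_i|\varphi_{i,x}-\varphi_x|=o(1)$. This must mean a relative error. Otherwise $\varphi_x$ could be replaced by its square root, giving a rate that fails for independent data. The two bounds above follow from the relative reading, and they are the ones used in the proof of their Lemma 4.

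Define
$$\gamma_1=\frac{\theta-2N}{\theta-4N},\qquad \gamma_1^*=\frac{\theta-N}{\theta-(3+2\kappa)N}.$$

**Theorem 1.** *Consider model (1) with (A). Suppose that H1–H3 hold, that $|Y_i|\le M$, and that either*

1. *(4) holds, $\theta>4N$ and $\hat n\rho_n^N\big(\rho_n^N\varphi_x(b_n)/\log\hat n\big)^{\gamma_1}\to\infty$, or*
2. *(5) holds, $\theta>(3+2\kappa)N$ and $\hat n\rho_n^N\big(\rho_n^N\varphi_x(b_n)/\log\hat n\big)^{\gamma_1^*}\to\infty$.*

*Then*
$$\|r_n(x)-r(x)\|_2\le C_3b_n+\frac{C}{\sqrt{\hat n\rho_n^N\varphi_x(b_n)}}.\tag{6}$$

*Moreover, if $\eta(\theta-N)\ge N$, then (6) holds without (A) and without conditions 1 and 2.*

**Remark 2.** The first assertion is Theorem 1 of NDN, for every exponent $\eta\in(0,1]$ (denoted $\varepsilon$ there). Their proof does not use independence, but it chooses $a>0$ with $Na\le\eta-N/(N+\eta)$, which forces $\eta>0.6$. The second assertion contains that range, since it covers every $\eta\ge1/3$ when $\theta>4N$. If their independence assumption is read only site by site, rather than as (A), the statement is false for small $\eta$ (Example 1).

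### 3.1. Uniform Almost Sure Convergence

Let $\mathcal D\subset\mathcal E$ be covered by balls $B_l=B(x_l,\ell_n)$, $1\le l\le v_n$. Put
$$\Gamma=\sup_{x\in\mathcal D}\varphi_x(b_n),\qquad \Omega=\sqrt{\frac{\log\hat n}{\hat n\rho_n^N\Gamma}}.$$
The following conditions are uniform in $x\in\mathcal D$, in $l$, and in $i\ne j$ in $V$.

**H4:** $\Gamma\to0$, $\varphi_{i,x}(b_n)\le C\Gamma$, and $v_n\le\hat n^\beta$ for some $\beta>0$.

**H5:** $\mathbb P(X_i,X_j\in B(x,b_n))\le C\Gamma^{1+\eta}$ for some $\eta\in(0,1]$.

**H6:** $\mathbb E(|Y_i|^s\mid X_i)\le C$ for some $s>2$, and $\mathbb E(|Y_iY_j|\mid X_i,X_j)\le C$.

**H7:** (i) $x_l\in\mathcal D$ and $\sum_{i\in V}\varphi_{i,x_l}(b_n)\ge ck\Gamma$.

(ii) There are measurable functions $h_l$ with $\mathbb Eh_l(X_i)\le C\Omega\Gamma$ and
$$\big|K_1(d(y,\cdot)/b_n)-K_1(d(x_l,\cdot)/b_n)\big|\le h_l\quad\text{for all }y\in B_l.$$

**Remark 3.** H7 is the additional hypothesis. The proof of Lemma 11 in NDN uses the lower bound in (i). The proof of their Lemma 10 uses a small radius $\ell_n$ and a Lipschitz property of the weights, which (ii) replaces.

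Condition (ii) holds if $\ell_n\le b_n\Omega\Gamma$, $K_1$ is Lipschitz on $[0,1]$, and the functions $\varphi_{i,x}$ are uniformly Lipschitz. Indeed, one may take $h_l=C\ell_n/b_n+C\mathbf 1\{|d(x_l,\cdot)-b_n|\le\ell_n\}$. Ferraty et al. (2010) use conditions of this kind for independent data.

Set $\kappa=1$ when (4) holds, and define
$$a=\frac{N(\beta+\kappa+1)}{\theta+N}\ \text{ if }N\ge2,\qquad a=\frac{\beta+\kappa+1}{\theta}\ \text{ if }N=1.$$

**Theorem 2.** *Suppose that H1, H2 and H4–H7 hold, together with either (A) or $\eta\ge1/2$. If*
$$\hat n\rho_n^N\Gamma\ge\hat n^{2a+2/s},\tag{7}$$
*then*
$$\sup_{x\in\mathcal D}|r_n(x)-r(x)|=O(b_n+\Omega)\quad\text{a.s.}\tag{8}$$

**Remark 4.** In the two bandwidth conditions of Theorem 2 of NDN, the logarithmic factors have negative exponents. These conditions therefore imply $\hat n\rho_n^N\Gamma\ge\hat n^{1-1/\theta_1}$ under (4), and the same bound with $\theta_1^*$ under (5), where
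$$\theta_1=\frac{2s(\theta-N)}{\theta(s-2)-2Ns(\beta+2)},\qquad \theta_1^*=\frac{s(\theta+N)}{\theta(s-2)-N(2s\beta+2s\kappa+s+2)},$$
and the relevant denominator is assumed positive. We have
$$1-\frac1{\theta_1}\ge\frac2s+\frac{2N(\beta+2)}\theta,\qquad 1-\frac1{\theta_1^*}=\frac2s+\frac{2N(\beta+\kappa+1)}{\theta+N}.$$
So their conditions imply (7), except under (5) with $N=1$. There we need $\theta$ in place of $\theta+1$, and we do not prove the result with the printed exponent.

## 4. Application to Supervised Classification

Suppose that $Y_i$ is a label in a finite set, with posterior probabilities $p_j(x)=\mathbb P(Y_i=j\mid X_i=x)$. Let $\hat p_{n,j}$ be the estimator (2) computed from the responses $\mathbf 1\{Y_i=j\}$. Condition (A) generally fails for these responses, so we use the assertions that do not need it.

**Theorem 3.** *Suppose that H1 holds and that $p_j$ satisfies H2. Under H3 with $\eta(\theta-N)\ge N$, the error $\hat p_{n,j}-p_j$ satisfies (6). Under H4, H5 with $\eta\ge1/2$, H7, and (7) for some $s>2$, it satisfies (8).*

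Some restriction on $\eta$ is necessary here, since the response in Example 1 is binary.

## 5. Two Counterexamples

These examples explain the hypotheses and are not used in the proofs. In both, $\mathcal E=[0,1]$, $K_1=K_2=\mathbf 1_{[0,1]}$, $\mathcal O_n=\mathcal I_n$ and $\rho_n=1/\log n$.

**Example 1 (independence site by site does not suffice).** Let $N=1$, $i_0=1$, $x=0$ and $r=0$. Cut the positive integers into consecutive independent cells, with $\ell^{14}$ cells of length $\ell$ for $\ell=2,3,\dots$ in turn. A cell of length $\ell$ is *active* with probability $\ell^{-6}$.

- In an active cell, the $X_i$ are i.i.d. uniform on $[0,\ell^{-6}]$, and all the $Y_i$ equal one independent fair sign.
- In an inactive cell, the $X_i$ are i.i.d. uniform on $(\ell^{-6},1]$, and the $Y_i$ are fair signs, independent of each other and of the $X_i$.

Each $X_i$ is uniform on $[0,1]$ and independent of $\varepsilon_i=Y_i$. Two sets $E,E'$ at distance $u$ meet at most $\min(|E|,|E'|)$ common cells, each longer than $u$. Their observations are independent given that these cells are inactive. Hence (3) and (4) hold with $\theta=6$.

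Let $L$ be the length of the last cell meeting $V$, so that $k\asymp L^{16}$, and take $b_n=L^{-13/2}$. Then H3 holds with $\eta=1/13$, because $b_n^2L^6=b_n^{14/13}$. Condition 1 holds because $\gamma_1=2$ and $kb_n^2\asymp L^3$. However, $G=\sum_iK_i(0)Y_i$ satisfies
$$\mathbb EG^2\ge\sum_{\ell<L}\ell^{14}\,\ell(\ell-1)\,\ell^6b_n^2\ge cL^{10}.$$
Also $G^2\le(2kb_n)^2r_n(0)^2+k^2\mathbf 1\{S(0)>2kb_n\}$. By Bernstein's inequality over the cells, the last event has probability at most $e^{-ckb_n/L}$. Thus $\mathbb Er_n(0)^2\ge cL^{-9}$, whereas (6) would give $O(L^{-19/2})$.

**Example 2 (H1–H6 do not give uniform convergence).** Let the $X_i$ be i.i.d. with $\mathbb P(X_i\le h)=e^{1-1/h}$. Take $Y_i=X_i$, $\mathcal D=\{0,1\}$ and $b_n=(\log n)^{-2}$. Then $\Gamma\sim b_n$, and all the hypotheses of Theorem 2 of NDN hold with $\theta$ large. But $\mathbb P(S(0)>0)\le\hat ne^{1-\log^2n}$ is summable. So $r_n(0)$ is eventually the sample mean, and it tends almost surely to $\mathbb EX_i>0=r(0)$.

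## 6. Conclusion

The mean square rate needs only a variance bound for the noise term and a lower tail bound for the denominator. Both come directly from the definition of mixing. The same lower tail bound handles the denominator in the uniform result, where blocks are still used but coupling is not.

## Appendix A. Proofs of Theorems 1, 2 and 3

### Appendix A.1. Preliminary Results

Rescaling the kernels does not change $r_n$, so we take $K_1,K_2\le1$. Put $\tau=\theta/N$ and $G(x)=\sum_{i\in V}K_i(x)\varepsilon_i$, which is centered. By H1 and H2, whenever $S(x)>0$,
$$|r_n(x)-r(x)|\le C_3b_n+|G(x)|/S(x).\tag{9}$$

If $U$ and $U'$ depend on the observations in $E$ and $E'$ respectively, Hoeffding's identity
$$\operatorname{Cov}(U,U')=\iint\operatorname{Cov}\big(\mathbf 1\{U>u\},\mathbf 1\{U'>u'\}\big)\,du\,du'\tag{10}$$
gives $|\operatorname{Cov}(U,U')|\le4\|U\|_\infty\|U'\|_\infty\,\alpha(E,E')$.

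For fixed $x$ we omit the argument $x$, and write $\varphi=\varphi_x(b_n)$, $m=\hat n\rho_n^N\varphi\asymp k\varphi$ and $\mu=\mathbb ES$.

**Lemma 1.** *Suppose that H1 and H3 hold, $|Y_i|\le M$ and $\theta>N$. Under (A), $\mathbb EG^2\le Cm$. If instead $\eta(\theta-N)\ge N$, then $\mathbb EG^2+\operatorname{Var}S\le Cm$.*

**Lemma 2.** *If $\mu>0$, then for every $L\ge1$,*
$$\mathbb P(S\le\mu/4)\le2^{1-\mu/(4L)}+\frac{Ck\,\psi(1,k)}{\mu L^{\tau}}.$$

### Appendix A.2. Proofs

#### Appendix A.2.1. Proof of Theorem 1

H1 and H3(ii) give $\mu\ge cm$. Use (9) when $S>\mu/4$, and $|r_n|\le M$ otherwise:
$$\|r_n(x)-r(x)\|_2\le C_3b_n+\frac{4\|G\|_2}{\mu}+\big(M+|r(x)|\big)\,\mathbb P(S\le\mu/4)^{1/2}.$$
By Lemma 1 the middle term is at most $C/\sqrt m$. It remains to show that $\mathbb P(S\le\mu/4)\le C/m$.

If $\eta(\theta-N)\ge N$, this follows from Lemma 1 and Chebyshev's inequality. That proves the second assertion.

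For the first, let $\gamma>1$ stand for $\gamma_1$ or $\gamma_1^*$. The bandwidth condition implies $k\varphi^\gamma\to\infty$, that is, $m^\gamma/k^{\gamma-1}\to\infty$. Hence $m\to\infty$ and $k\le m^{\gamma/(\gamma-1)}$. This exponent equals $(\tau-2)/2$ in case 1 and $(\tau-1)/(2+2\kappa)$ in case 2. In both cases $k\psi(1,k)\le Cm^{\tau/2}$, so Lemma 2 with $L=\sqrt m$ gives
$$\mathbb P(S\le\mu/4)\le2^{1-c\sqrt m}+C/m=O(1/m).\qquad\square$$

#### Appendix A.2.2. Proof of Lemma 1

Let $\xi_i$ be $K_i\varepsilon_i$ or $K_i$. Since $|\varepsilon_i|\le2M$, we have $\mathbb E\xi_i^2\le C\varphi$. It suffices to prove $\sum_{j\ne i}|\operatorname{Cov}(\xi_i,\xi_j)|\le C\varphi$ for each $i$.

Under (A), with $\xi_i=K_i\varepsilon_i$,
$$|\operatorname{Cov}(\xi_i,\xi_j)|=\mathbb E(K_iK_j)\,|\operatorname{Cov}(\varepsilon_i,\varepsilon_j)|\le C\varphi\|i-j\|^{-\theta},$$
and we sum over $j$ using $\theta>N$.

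Without (A), and for either choice of $\xi_i$, H3 and (10) bound the covariance by $C\min(\varphi^{1+\eta},\|i-j\|^{-\theta})$. Splitting the sum at distance $R=\varphi^{-\eta/N}$ gives at most
$$C\big(R^N\varphi^{1+\eta}+R^{N-\theta}\big)=C\big(\varphi+\varphi^{\eta(\theta-N)/N}\big),$$
which is $O(\varphi)$ when $\eta(\theta-N)\ge N$. $\square$

#### Appendix A.2.3. Proof of Lemma 2

For $i\in V$, form $S_i$ by deleting from $S$ the terms of the $\lfloor L\rfloor$ sites of $V$ nearest to $i$, including $i$ itself (all terms if $k\le L$). Then $S-L\le S_i\le S$. If a retained site is at distance $R$ from $i$, more than $L$ sites lie within that distance, so $(3R)^N>L$. By (3) and (10), with $\delta=C\psi(1,k)L^{-\tau}$, we have for $u\ge0$
$$\mathbb EK_i\;\mathbb P(S\le u)\le\mathbb EK_i\;\mathbb P(S_i\le u)\le\mathbb E\big[K_i\mathbf 1\{S_i\le u\}\big]+\delta\le\mathbb E\big[K_i\mathbf 1\{S\le u+L\}\big]+\delta.$$
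Sum over $i$ and write $F(u)=\mathbb P(S\le u)$:
$$\mu F(u)\le(u+L)F(u+L)+k\delta.$$
Thus $F(u)\le\frac12F(u+L)+k\delta/\mu$ as long as $u+L\le\mu/2$. Iterating $\lfloor\mu/(4L)\rfloor$ times from $u=\mu/4$ gives $F(\mu/4)\le2^{1-\mu/(4L)}+2k\delta/\mu$. $\square$

The proof of Theorem 1 is now complete.

#### Appendix A.2.4. Proof of Theorem 2

From now on, put
$$m=\hat n\rho_n^N\Gamma,\qquad t=m\Omega=\sqrt{m\log\hat n},\qquad \sigma=1-2/s,\qquad e_i=1+|\varepsilon_i|.$$
By H6, $|r(X_i)|\le C$ and $\mathbb E(e_i^s\mid X_i)\le C$. Condition (4) implies (5) with $\kappa=1$, so we use only (5).

Since $m=o(\hat n)$, condition (7) forces $2a<\sigma$. Together with (7) and the definition of $a$, this yields
$$\tau\sigma>3,\qquad m^{\tau+1}\ge\hat n^{2(\beta+\kappa+1)},\qquad \hat n^{\beta+\kappa-a\tau}\le1/n.\tag{11}$$
The first two bounds use $a(\tau+1)\ge\beta+\kappa+1>2$. In the third, the exponent is $-1$ if $N=1$ and $a-1<-1/2$ if $N\ge2$.

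**Lemma 3.** *Under the conditions of Theorem 2, $\operatorname{Var}\sum_{i\in Q}K_i(x)\varepsilon_i\le C\Gamma|Q|$ for all $x\in\mathcal D$ and $Q\subset V$.*

**Lemma 4.** *Under the conditions of Theorem 2, take for each $n$ at most $2\hat n^\beta$ families $(\xi_i)_{i\in V}$. Suppose that each $\xi_i$ is a function of $Z_i$, that $|\xi_i|\le e_i$, and that $\operatorname{Var}\sum_{i\in Q}\xi_i\le C\Gamma|Q|$ whenever $|Q|\le1/\Omega$. Then almost surely $\sum_{i\in V}(\xi_i-\mathbb E\xi_i)=O(t)$, uniformly over the families.*

We may assume $h_l\le1$. Apply Lemma 4 to the families $K_i(x_l)\varepsilon_i$ and $h_l(X_i)e_i$. The first kind is centered and is covered by Lemma 3. For the second kind, H7(ii) bounds the variance over $Q$ by $C|Q|^2\Omega\Gamma\le C\Gamma|Q|$, and the mean over $V$ by $Ct$. Hence
$$\max_l\Big(|G(x_l)|+\sum_{i\in V}h_l(X_i)e_i\Big)=O(t)\quad\text{a.s.}$$
The sum in this display bounds $|G(x)-G(x_l)|+|S(x)-S(x_l)|$ for $x\in B_l$.

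Next, H7(i), (11) and Lemma 2 with $L=m/\log^2\hat n$ give
$$\mathbb P\Big(\min_lS(x_l)\le cm\Big)\le C\hat n^\beta2^{-c\log^2\hat n}+C\hat n^{-(\beta+\kappa+1)}\log^{2\tau}\hat n,$$
which is summable in $n$. Since $t=o(m)$, almost surely $\inf_{\mathcal D}S\ge cm/2$ eventually, while $\sup_{\mathcal D}|G|=O(t)$. Now (9) gives (8). $\square$

**Proof of Lemma 3**

We first recover Davydov's inequality, following Rio (1993). If $\|U\|_s,\|U'\|_s\le1$, the integrand in (10) is at most $\min(\alpha,|u|^{-s},|u'|^{-s})$ in absolute value, where $\alpha=\alpha(E,E')$. This minimum has integral $4\alpha^\sigma/\sigma$. So in general $|\operatorname{Cov}(U,U')|\le C\|U\|_s\|U'\|_s\,\alpha^\sigma$.

The diagonal terms of the variance are at most $C\Gamma$. Under (A), the factorization in Lemma 1 bounds the other terms by $C\Gamma\|i-j\|^{-\theta\sigma}$, and $\theta\sigma>N$.

If $\eta\ge1/2$, treat the sums of $K_iY_i$ and of $K_ir(X_i)$ separately. By H4–H6, their diagonal terms are at most $C\Gamma$ and their other covariances are at most
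$$C\min\big(\Gamma^{1+\eta},\ \Gamma^{1-\sigma}\|i-j\|^{-\theta\sigma}\big).$$
Splitting at distance $\Gamma^{-\eta/N}$ bounds the sum over $j$ by $C(\Gamma+\Gamma^{1-\sigma+\eta(\tau\sigma-1)})$. This is $O(\Gamma)$ because $\tau\sigma>3$. $\square$

**Proof of Lemma 4**

Let $T=\hat n^{(1-a)/s}\ge1$ and $p=\lfloor(T\Omega)^{-1/N}\rfloor$. By (7), $p^N\ge c\,\hat n^{a+a/s}/\sqrt{\log\hat n}$. As in Tran (1990), partition $V$ into nonempty blocks $Q$ by a grid of cubes of side $p$, and sort the blocks into $2^N$ classes by the parities of their grid coordinates. Blocks of one class are at distance at least $p$.

*Truncation.* Clip each block sum $\sum_{i\in Q}\xi_i$ to $[-1/\Omega,1/\Omega]$. Clipping is 1-Lipschitz, so it does not increase variances. Since $|Q|T\le1/\Omega$, the total change is at most
$$\sum_{i\in V}(e_i-T)_+\le T^{1-s}\sum_{i\in V}e_i^s\le C\hat n^{a+1/s}\,\Xi\le Ct\,\Xi,\qquad \Xi=\sum_{i\in\bigcup_nV_n}\frac{e_i^s}{\|i\|^{N(1+a/s)}}.$$
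The variable $\Xi$ is integrable and depends neither on $n$ nor on the family. So clipping changes the total sum, and its mean, by $O(t)$ almost surely. It suffices to bound the sum $U$ of the centered clipped block sums of one class.

*Independent blocks.* Let $U^*$ be a sum of independent variables with the same laws as the terms of $U$. These terms are bounded by $2/\Omega$, and their variances add up to at most $Cm$. Bernstein's inequality for independent variables gives, for a large constant $\lambda$,
$$\mathbb P(|U^*|>\lambda t)\le2\exp\Big(-\frac{\lambda^2t^2}{Cm+2\lambda t/\Omega}\Big)=2\hat n^{-\lambda^2/(C+2\lambda)}\le2\hat n^{-\beta-2}.$$

*Comparison.* We factor characteristic functions, in the manner of Volkonskii & Rozanov (1959). Split a group of blocks covering $w$ sites into two halves. By (10), applied to real and imaginary parts, the characteristic function of the group's sum is within $Cw^\kappa p^{-\theta}$ of the product of those of the halves. Repeated halving reaches single blocks in $O(\log\hat n)$ rounds, and in each round $\sum w^\kappa\le k^\kappa$. So the characteristic functions of $U$ and $U^*$ differ everywhere by at most
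$$\Delta=Ck^\kappa p^{-\theta}\log\hat n.$$

Fix a smooth $g$ with $\mathbf 1_{[-1,1]}\le g\le\mathbf 1_{[-2,2]}$. Its Fourier transform is integrable, so Fourier inversion gives
$$\mathbb P(|U|>2\lambda t)\le1-\mathbb Eg\Big(\frac U{\lambda t}\Big)\le1-\mathbb Eg\Big(\frac{U^*}{\lambda t}\Big)+C\Delta\le2\hat n^{-\beta-2}+C\Delta.$$
By (11), $\hat n^\beta\Delta\le Cn^{-1}\hat n^{-a\tau/s}(\log\hat n)^{1+\tau/2}$, which is summable in $n$. A union bound over the families and classes, followed by the Borel–Cantelli lemma, finishes the proof. $\square$

#### Appendix A.2.5. Proof of Theorem 3

The field $(X_i,\mathbf 1\{Y_i=j\})$ inherits (3) and satisfies (1) with $r=p_j$. Its response is bounded, so H6 holds for every $s$. Apply the second assertion of Theorem 1, and Theorem 2 with $\eta\ge1/2$. $\square$
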